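# Coin-Betting PAC-Bayes Bounds Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang, Jun, Kuzborskij and Orabona (2023) proved that, for i.i.d. data, the posterior average of the optimal betting log-wealth exceeds $\mathrm{KL}+\ln(1/\delta)$ by at most $\frac12\ln n+O(1)$, uniformly in $n$. We remove the i.i.d. assumption and determine what this costs. With the risk replaced by the running average of the conditional risks, we characterize all valid nondecreasing penalties up to an additive constant. The optimal coefficient of $\ln n$ is $1/2$ for i.i.d. data, $1$ for independent data, and $5/4$ for arbitrary data. In the last case we also find the exact asymptotic constant at a fixed sample size. Finally, we give a bound for arbitrary data with an iterated-logarithm penalty that adapts to the drift of the risk. For i.i.d. data it leads to an inequality that is never weaker than that of Jang et al. and can be stronger by an unbounded amount.

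## 1 Introduction

Let $X_1,X_2,\dots$ be observations, and let $f(\theta,X_i)\in[0,1]$ be the loss of a parameter $\theta$ on the $i$-th one. PAC-Bayes analysis estimates the risk of a parameter drawn from a data-dependent posterior $P$, at a cost measured by the divergence of $P$ from a data-free prior $P_0$. For i.i.d. data with risks $\mu_\theta$, Jang et al. (2023, Theorem 1) showed that, with probability at least $1-\delta$, for all $n$ and $P$,

$$
\int\max_{\lambda\in[-\frac1{1-\mu_\theta},\frac1{\mu_\theta}]}\sum_{i=1}^n\ln\big(1+\lambda(f(\theta,X_i)-\mu_\theta)\big)\,dP(\theta)\le \mathrm{KL}(P\|P_0)+\ln\frac{R_n}{\delta},\tag{1}
$$

where $R_n=\sqrt\pi\,\Gamma(n+1)/\Gamma(n+\frac12)\in[\sqrt{\pi n},2\sqrt n]$. This inequality adapts to the variance of the losses, implies a Bernoulli-KL bound, and can be inverted by convex optimization.

Its proof needs the conditional risk of each $\theta$ to stay constant. That fails under distribution shift, for time series, and when the learner influences its own data. The natural target is then the average of the conditional risks so far. The bettor does not know this average while betting, so the bets in (1) are no longer fair.

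**Our contributions: the price of dependence.** We keep the left side of (1), with its full range of bets, and we keep the coefficient one on the KL term.

1. The inequality holds for *every* data sequence with $R_n$ replaced by $10n^{5/4}\ln^2(en)$. For independent data, $30n\ln^2(en)$ suffices. In both cases we give a necessary and sufficient condition on the penalty (Theorem 1).
2. The worst-case expected optimal wealth is asymptotic to $\frac{\sqrt\pi}{4(2e)^{1/4}}n^{5/4}$ (Theorem 2). This is the counterpart for dependent data of Maurer's (2004) $\sqrt{\pi n/2}$.
3. If the average risks stay polynomially far from $0$ and $1$, a penalty of about $\frac12\ln\mathrm{KL}+\ln\ln n$ suffices, still without independence (Theorem 3). For i.i.d. data no such restriction is needed, and we obtain a strict strengthening of (1) (Corollary 4).

**Organization of the paper.** Sections 2 and 3 cover earlier work and notation, and Section 4 explains how to bet against a moving mean. Section 5 states the results and proves the upper bounds of Theorem 1. The other proofs are in Appendix A.

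## 2 Related Work

**Concentration from coin-betting.** Rakhlin and Sridharan (2017) and Jun and Orabona (2019) derived concentration inequalities from regret bounds. Orabona and Jun (2024) used the universal portfolio of Cover and Ordentlich (1996), which is the source of $R_n$. They also obtained iterated-logarithm bounds from a prior of Robbins (1970). Agrawal and Ramdas (2026) extended such regret bounds to the full range of bets, with constants that depend on the mean. Orabona (2026) characterized the priors with optimal expected rejection time. All of these portfolio bounds concern a fixed mean. Theorem 3 also uses a Robbins-type prior.

Ming et al. (2026) proved that the one-sided optimal wealth exceeds $x$ with probability at most $1/x$ for independent data, even with unequal means. Their result is for a fixed $n$, and they show that it fails under sequential dependence. Like them and Cover and Ordentlich, we expand the wealth as a polynomial. Confidence sequences for an average conditional mean were given by Howard et al. (2021) and Chugg and Ramdas (2025), using empirical Bernstein relaxations of the wealth.

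**PAC-Bayes.** Seldin et al. (2012), Haddouche and Guedj (2023), and Chugg et al. (2023) developed PAC-Bayes bounds for martingales. Chugg et al. give a general route from supermartingales to time-uniform bounds, recalled in Lemma 6. The work here lies in constructing supermartingales that dominate the optimal wealth under drift, and in proving matching lower bounds. To our knowledge, neither the extension of (1) to drifting risks nor its sharp penalties were known.

## 3 Definitions

Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. The law of $X_i$ given $\mathcal F_{i-1}$ is an arbitrary probability kernel. An *instance* consists of such a process, a measurable $f:\Theta\times\mathcal X\to[0,1]$, and a prior $P_0$. Usually omitting $\theta$, we write

$$
Y_i=f(\theta,X_i),\qquad m_i=\mathbb E[Y_i\mid\mathcal F_{i-1}],\qquad S_n=\sum_{i\le n}m_i,\qquad \mu_n=S_n/n .
$$

We compute $m_i$ from the kernel, so it is jointly measurable in $\theta$ and the data. With $1/0=\infty$, define

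$$
\psi_n^\star(\theta)=\sup_{\lambda\in[-\frac1{1-\mu_n},\frac1{\mu_n}]}\sum_{i=1}^n\ln\big(1+\lambda(Y_i-\mu_n)\big),\qquad \Psi_n(P)=\int\psi_n^\star\,dP .
$$

For i.i.d. data, $\Psi_n(P)$ is the left side of (1). If $\mu_n\in\{0,1\}$, then almost surely $Y_i=m_i=\mu_n$ for all $i\le n$, and $\psi^\star_n=0$. Posteriors range over all $P$ with $\mathrm{KL}(P\|P_0)<\infty$.

A real sequence $(r_n)$ is *valid* for a class of instances if, for every instance in the class and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\Psi_n(P)\le \mathrm{KL}(P\|P_0)+r_n+\ln(1/\delta)\qquad\text{for all }n\text{ and }P .
$$

It *fails* if, for every $C\in\mathbb R$ and $\eta>0$, some instance in the class satisfies, with probability at least $1-\eta$,

$$
\Psi_n(P)>\mathrm{KL}(P\|P_0)+r_n+C\qquad\text{for some }n\text{ and }P .
$$

## 4 Warm-up: Betting Against a Moving Mean

For $\mu_n>0$, write a nonnegative bet as $\lambda=b/\mu_n$ and put

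$$
W_n(b)=\prod_{i\le n}(1-b+bY_i/\mu_n),\qquad \psi_n^+=\max_{b\in[0,1]}\ln W_n(b).
$$

Set $\psi_n^+=0$ if $\mu_n=0$. A minus superscript will always denote the same object built from $(1-Y_i,1-m_i)$. Thus $\psi_n^\star=\max\{\psi_n^+,\psi_n^-\}$.

The process $W_n(b)$ need not be a supermartingale. However, for each $u\ge0$,

$$
M_n(u)=\prod_{i\le n}\frac{1+uY_i}{1+um_i}
$$

is a martingale. Put $b=u\mu_n/(1+u\mu_n)$ and $x_i=(1+um_i)/(1+u\mu_n)$. The $x_i$ average to one, so

$$
M_n(u)=\frac{W_n(b)}{\prod_{j\le n} x_j}=W_n(b)\prod_{j\le n}\frac{e^{x_j-1}}{x_j}.
$$

Every factor in the last product is at least one, and $\min_{x>0}e^{x-1}/x^3=e^2/27$. Hence

$$
M_n(u)\ge W_n(b),\qquad M_n(u)\ge\frac{e^2}{27}\,x_i^2\,W_n(b)\quad\text{for each } i\le n.\tag{2}
$$

The first inequality is the AM–GM step of Hoeffding (1963). The remaining difficulty is that the best $u$ depends on the scale $1/\mu_n$, which is unbounded and changes with time.

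Once we have a suitable supermartingale, the passage to PAC-Bayes is standard and is recorded in Lemma 6.

## 5 Main Results

**Theorem 1.** *Let $(r_n)$ be nondecreasing. For each class of data, define $\Lambda$ as follows.*

| Data | $\Lambda$ | One valid penalty |
|---|---|---|
| i.i.d. | $2\sup_n\sqrt n\,e^{-r_n}$ | $\ln(2\sqrt n)$ |
| independent | $15\sum_n e^{-r_n}$ | $\ln\big(30\,n\ln^2(en)\big)$ |
| arbitrary | $5\sum_n n^{1/4}e^{-r_n}$ | $\ln\big(10\,n^{5/4}\ln^2(en)\big)$ |

*If $\Lambda<\infty$, then $(r_n+\ln\Lambda)$ is valid for that class. If $\Lambda=\infty$, then $(r_n)$ fails for that class, already with finite $\Theta$.*

The last column follows from $\sum_n 1/(n\ln^2(en))\le2$. The first row combines (1) with an estimate of Maurer (2004) and is included for comparison. The other two rows are new. They show that (1), with its original penalty, does not extend even to independent data. They also show that arbitrary dependence costs only an additive term. At $n=10^4$ the penalty rises from about $5.2$ to about $18.5$.

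At a fixed sample size we can identify the constant. Let $\xi_n$ be the supremum of $\mathbb E e^{\psi_n^\star(\theta)}$ over all instances and all $\theta$. Let $t_n(\delta)$ be the infimum of those $t$ such that, in every instance, with probability at least $1-\delta$, $\Psi_n(P)\le\mathrm{KL}(P\|P_0)+t$ for all $P$.

**Theorem 2.** *Let $\kappa=\sqrt\pi/(4(2e)^{1/4})\approx0.290$. Then $\xi_n\le4n^{5/4}$ for all $n$, and $\xi_n\sim\kappa n^{5/4}$. For each fixed $\delta\in(0,1)$, as $n\to\infty$,*

$$
\ln\frac{\kappa n^{5/4}}{-\ln(1-\delta)}-o(1)\le t_n(\delta)\le\ln\frac{\kappa n^{5/4}}{\delta}+o(1).
$$

The two main terms differ by $\delta/2+O(\delta^2)$.

The hard instances have risks that move through many orders of magnitude. The next theorem shows that the larger penalties are needed only in that situation. Fix a nonincreasing probability density $w$ on $[0,\infty)$ and a measurable, data-free reference value $\rho(\theta)\in(0,1)$. Put

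$$
\ell(x)=\ln\frac4{\sqrt\pi\,w(x)},\qquad \Delta_n(\theta)=\left|\ln\frac{\mu_n}{1-\mu_n}-\ln\frac\rho{1-\rho}\right|,
$$

with $\Delta_n=0$ when $\mu_n\in\{0,1\}$.

**Theorem 3.** *In every instance, with probability at least $1-\delta$, for all $n$ and $P$, the quantity $\Psi_n(P)$ is finite and*

$$
\Psi_n(P)-\tfrac12\ln(\Psi_n(P)+4)\le \mathrm{KL}(P\|P_0)+\int\ell\big(\ln(8n)+\Delta_n\big)\,dP+\ln\frac1\delta .\tag{3}
$$

For $w_0(x)=1/((x+e)\ln^2(x+e))$ we have $\ell(x)=\ln x+2\ln\ln x+O(1)$. The integral is therefore $(1+o(1))\ln\ln n$ whenever $\Delta_n=O(\ln n)$ uniformly in $\theta$.

For i.i.d. data we may take $\rho(\theta)=\mu_\theta$ wherever $\mu_\theta\in(0,1)$. Then $\Delta_n=0$, so the unknown $\rho$ disappears from the bound. For example, if $w$ is uniform on $[0,\ln(8\cdot10^9)]$, the total penalty is at most $\ln(52\sqrt{\Psi_n(P)+4})$ for all $n\le10^9$. This beats $\ln R_n$ once $n\ge900(\Psi_n(P)+4)$. The two bounds can also be combined with no loss at all in (1).

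**Corollary 4.** *For i.i.d. data, with probability at least $1-\delta$, for all $n$ and $P$,*

$$
\Psi_n(P)\le\mathrm{KL}(P\|P_0)+\ln\frac1\delta+\min\Big\{\ln R_n,\ \tfrac12\ln(\Psi_n(P)+4)+\ell(\ln 8n)+\ln20\Big\}.
$$

With $w=w_0$, fixed $\delta$, and $\mathrm{KL}(P\|P_0)\le n^c$ for some $c\in[0,1)$, the saving over (1) is at least $(\frac{1-c}2-o(1))\ln n$.

**Proposition 5 (Sharpness of (3)).** *Fix $\delta\le1/2$. Each of the following changes makes Theorem 3 false, whatever constant is added to the right side of (3):*

1. *using a positive nonincreasing $w$ with infinite integral;*
2. *for $w=w_0$, lowering the coefficient $\frac12$;*
3. *for $w=w_0$, replacing $\Delta_n$ by $\Delta_n^c$ with $0<c<1$.*

### 5.1 How to compute confidence intervals

The statistic $\psi_n^\star$ depends on the conditional risks only through $\mu_n$, and it is the same function as in (1). The convex program of Jang et al. (2023, Section 5.1) therefore applies with only its threshold changed. With a penalty from Theorem 1, it gives a confidence sequence for $\int\mu_n\,dP$.

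Pathwise relaxations carry over too. Let $\hat\mu_n=\frac1n\sum_{i\le n}Y_i$, and let $\mathrm{kl}$ be the Bernoulli KL divergence. Orabona and Jun (2024, Proposition 1) show that $\psi_n^\star\ge n\,\mathrm{kl}(\hat\mu_n,\mu_n)$, with equality for binary losses. By joint convexity, for arbitrary data, with probability at least $1-\delta$, for all $n$ and $P$,

$$
n\,\mathrm{kl}\Big(\int\hat\mu_n\,dP,\int\mu_n\,dP\Big)\le\mathrm{KL}(P\|P_0)+\ln\frac{10n^{5/4}\ln^2(en)}\delta .
$$

The left side of (3) increases with $\Psi_n(P)$, so (3) also gives a computable threshold whenever $\Delta_n$ has a known bound. For arbitrary data, one can map the losses affinely into $[\varepsilon,1-\varepsilon]$ and take $\rho=\frac12$, which ensures $\Delta_n\le\ln(1/\varepsilon)$.

### 5.2 Proof of validity in Theorem 1

**Lemma 6 (cf. Chugg et al., 2023).** *Let $Z_n(\theta)$ and $h_n(\theta)$ be jointly measurable. Suppose that, for each $\theta$, $Z_n(\theta)$ is a nonnegative supermartingale with $Z_0\le1$, and $e^{h_n(\theta)}\le Z_n(\theta)$ almost surely. Then, with probability at least $1-\delta$, $\int h_n\,dP\le\mathrm{KL}(P\|P_0)+\ln(1/\delta)$ for all $n$ and $P$.*

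*Proof.* By Tonelli's theorem, $\int Z_n\,dP_0$ is a nonnegative supermartingale that almost surely dominates $\int e^{h_n}dP_0$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Now apply the Donsker–Varadhan inequality $\int h\,dP\le\mathrm{KL}(P\|P_0)+\ln\int e^h dP_0$. ∎

Shift $(r_n)$ so that $\Lambda=1$, and put $v_n=e^{-r_n}$. The i.i.d. case follows from (1). For the other cases, fix $\theta$. By Lemma 6, it suffices to construct a nonnegative supermartingale with $Z_0\le1$ and $Z_n\ge v_ne^{\psi_n^\star}$.

**Independent data.** Here the $m_i$ are not random. Hence

$$
A_{i,n}=\int_0^\infty M_n(u)\,\frac{m_i\,du}{(1+um_i)^2}
$$

is a martingale in $n$ with $A_{i,0}\le1$. Suppose $\mu_n>0$ and $i\le n$. The second inequality in (2), together with $db=\mu_n\,du/(1+u\mu_n)^2$, gives

$$
A_{i,n}\ge\frac{e^2}{27}\,\frac{m_i}{\mu_n}\int_0^1W_n(b)\,db .
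$$

The polynomial $W_n$ is a nonnegative combination of the functions $\binom nk b^k(1-b)^{n-k}$. Each of these is at most one and has integral $1/(n+1)$. Thus $\int_0^1W_n\ge e^{\psi_n^+}/(n+1)$. Since $v_i\ge v_n$ for $i\le n$,

$$
\sum_{i\ge1}v_iA_{i,n}\ge v_n\,\frac{e^2}{27}\,\frac n{n+1}\,e^{\psi_n^+}\ge\frac2{15}v_ne^{\psi_n^+}.
$$

Take $Z_n=\frac{15}2\sum_iv_i(A_{i,n}+A^-_{i,n})$. If $\mu_n\in\{0,1\}$, then $\psi_n^\star=0$, and the estimate for one of the two sides suffices.

**Arbitrary data.** The $m_i$ are no longer known at time zero, so we open a new betting account in each round. Fix $i\ge1$ and an integer $D\ge2$. For $n\ge i$, put $d=n-i+D$ and

$$
U_{i,n}=Y_i\int_0^\infty\frac{\prod_{j=i+1}^n(1+uY_j)}{(1+uS_n/d)^d}\,du,
$$

with $U_{i,n}=0$ if $S_i=0$.

*Step 1: each account is a supermartingale.* By AM–GM,

$$
(1+uS_n/d)^d(1+um_{n+1})\le\big(1+uS_{n+1}/(d+1)\big)^{d+1}.
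$$

As $S_{n+1}$ is $\mathcal F_n$-measurable, this gives $\mathbb E[U_{i,n+1}\mid\mathcal F_n]\le U_{i,n}$. Also $U_{i,i}=\frac D{D-1}Y_i/S_i$. With $0/0=0$, it follows that

$$
\mathbb E[U_{i,i}+U_{i,i}^-\mid\mathcal F_{i-1}]=\frac D{D-1}\Big(\frac{m_i}{S_i}+\frac{1-m_i}{i-S_i}\Big)\le\frac D{D-1}\Big(1+\frac1i\Big).
$$

For the inequality, note that the bracket is convex in $S_i\in[m_i,m_i+i-1]$ and is at most $1+1/i$ at both endpoints. If $m_i\in\{0,1\}$, it is at most one.

Define $Z_{i,n}=\frac D{D-1}(1+\frac1i)$ for $n<i$, and $Z_{i,n}=U_{i,n}+U_{i,n}^-$ for $n\ge i$. This is a nonnegative supermartingale in $n$.

*Step 2: the accounts dominate the optimal wealth.* Assume $S_n>0$. Let $e_k$ be the elementary symmetric polynomial of degree $k$. For $1\le k\le n-i+1$, put

$$
y_{i,k}=Y_i\,e_{k-1}(Y_{i+1},\dots,Y_n)/S_n^k,\qquad c_{n,k}=\max_{b\in[0,1]}(nb)^k(1-b)^{n-k}=k^k(1-k/n)^{n-k}.
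$$

Expand $W_n(b)$ and group its monomials by their smallest index. Expand $U_{i,n}$ and integrate term by term. With $\mathrm B$ the beta function, we get

$$
e^{\psi_n^+}\le1+\sum_{i\le n}\sum_kc_{n,k}\,y_{i,k},\qquad U_{i,n}=\sum_kd^k\,\mathrm B(k,d-k)\,y_{i,k}.
$$

Consequently, if $a_{i,n}\ge c_{n,k}/(d^k\mathrm B(k,d-k))$ for all these $k$, then

$$
e^{\psi_n^\star}\le1+\sum_{i\le n}a_{i,n}Z_{i,n}.\tag{4}
$$

This is trivially true when $\mu_n\in\{0,1\}$. The choice of $D$ may depend on $i$.

*Step 3: the coefficients.* If $i=1$ and $D=2$, then $d=n+1$, and the ratio to be bounded equals

$$
k\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\Big(1+\frac1n\Big)^{-k}\le\frac k{1+k/n}\le\frac n2 .
$$

Now let $i\ge D$, so that $k<d\le n$. Stirling's formula states that $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\omega(x)}$, where $\omega$ is decreasing and $0<\omega(x)<1/(12x)$. It gives

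$$
d^k\mathrm B(k,d-k)\ge c_{d,k}\sqrt{\frac{2\pi d}{k(d-k)}} .
$$

Moreover, for real $x>k$,

$$
\partial_x\ln c_{x,k}=\ln(1-k/x)+k/x\le-k^2/(2x^2).\tag{5}
$$

Integrating (5) from $d$ to $n$, we obtain

$$
\frac{c_{n,k}}{d^k\mathrm B(k,d-k)}\le\sqrt{\frac{k(d-k)}{2\pi d}}\,\exp\Big(-\frac{k^2}2\cdot\frac{i-D}{nd}\Big).
$$

For $i=D$ this is at most $\sqrt{n/(8\pi)}$. For $i>D$, use $\max_{k>0}\sqrt k\,e^{-zk^2/2}=(2ez)^{-1/4}$. We may then take

$$
a_{i,n}=\kappa_0\Big(\frac{n(n-i+D)}{i-D}\Big)^{1/4},\qquad\kappa_0=\frac1{\sqrt{2\pi}\,(2e)^{1/4}}<0.27 .\tag{6}
$$

*Step 4: summation.* Take $D=2$ for every $i$, with $a_{1,n}=n/2$, $a_{2,n}=\sqrt{n/(8\pi)}$, and (6) for $i\ge3$. These coefficients increase with $n$. By (4), the supermartingale

$$
Z_n^{(N)}=1+\sum_{i\le N}a_{i,N}Z_{i,n}
$$

dominates $e^{\psi_n^\star}$ for all $n\le N$. We have $Z_0^{(1)}=3$, and for $N\ge2$,

$$
Z_0^{(N)}\le1+2N+0.6\sqrt N+\tfrac83\kappa_0\sqrt N\sum_{j\le N}j^{-1/4}\le1+2N+0.6\sqrt N+N^{5/4}\le4N^{5/4}.\tag{7}
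$$

Finally, let $Z_n=\sum_{N\ge1}(v_N-v_{N+1})Z_n^{(N)}$. Since $v_N$ decreases to zero, the terms with $N\ge n$ give $Z_n\ge v_ne^{\psi_n^\star}$. Summation by parts gives

$$
Z_0\le4\sum_Nv_N\big(N^{5/4}-(N-1)^{5/4}\big)\le5\sum_NN^{1/4}v_N=1 .\qquad∎
$$

## 6 Conclusions, limitations, and future work

The coin-betting PAC-Bayes inequality needs neither independence nor stationarity. We determined the penalty required in each setting and strengthened the original inequality in the i.i.d. case.

Our lower bounds concern inequalities for $\Psi_n(P)$. They do not show that the resulting intervals are the narrowest possible. The constants $15$, $5$ and $20$ are not optimized, and the gain in Corollary 4 appears only at very large $n$. We report no experiments. Finally, $\mu_n$ averages past conditional risks, so conclusions about future risk require further assumptions. It would be interesting to find the analogue of the exponent $5/4$ for vector-valued losses.

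## Appendix A: Remaining proofs

In all lower bounds $\Theta$ is finite. The posterior $dP\propto e^{\psi_n^\star}dP_0$ then satisfies

$$
\Psi_n(P)-\mathrm{KL}(P\|P_0)=\ln\int e^{\psi_n^\star}dP_0 .\tag{8}
$$

### A.1 Failure in Theorem 1: i.i.d. and independent data

*I.i.d. data.* Let each $X_i$ consist of $L$ independent fair bits. Let $f(\theta,X_i)$ be bit number $\theta$, and let $P_0$ be uniform. As $L\to\infty$, the law of large numbers gives, in probability,

$$
\int e^{\psi_n^\star}dP_0\to\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.
$$

This sum is at least $\sqrt n$ (Maurer, 2004). If $\Lambda=\infty$, choose $n$ with $\sqrt n>e^{r_n+C}$, take $L$ large, and apply (8).

*Independent data.* Let $\Theta$ be a single point. Take independent $G_i\sim\mathrm{Bernoulli}(p_i)$ and set $Y_i=\varepsilon2^iG_i/p_i$ for $i\le N$, with $\varepsilon>0$ small enough that $Y_i\le1$. Set $Y_i=0$ afterwards. For $n\le N$ we have $m_n=\varepsilon2^n\ge S_n/2$. If $G_n=1$, then

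$$
e^{\psi_n^\star}\ge W_n(1/n)\ge(1-1/n)^{n-1}\frac{Y_n}{S_n}\ge\frac1{2ep_n}.\tag{9}
$$

With $p_n=\min\{1,e^{-r_n-C}/6\}$, this exceeds $e^{r_n+C}$. If $\Lambda=\infty$, then $\sum_np_n=\infty$. So the probability that $G_n=1$ for some $n\le N$ tends to one as $N\to\infty$. ∎

### A.2 Failure in Theorem 1: arbitrary data

Call a loss equal to one a *success*. The construction tries a new scale of risk in each round until a success occurs. Afterwards it raises the risk at a rate that makes paths with about $\sqrt n$ successes dominate the expected wealth. Each of the $n$ starting times will contribute order $n^{1/4}$. Define

$$
H(i,n,\alpha)=e^{-\alpha(n-i)}\sum_{k=1}^{n-i+1}\binom{n-i}{k-1}\frac{\alpha^{k-1}c_{n,k}}{\prod_{l=1}^{k-1}(l+\alpha)} .
$$

**Lemma 7.** *Fix $N$, $\eta\in(0,1)$, and numbers $p_i\in(0,1]$ and $\alpha_i>0$ for $i\le N$. There is an instance with finite $\Theta$, binary losses, and independent variables $G_i\sim\mathrm{Bernoulli}(p_i)$ such that, with probability at least $1-\eta$,*

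$$
\int e^{\psi_n^\star}dP_0\ge(1-\eta)\sum_{i\le n}\frac{G_i}{p_i}H(i,n,\alpha_i)\qquad\text{for all }n\le N .
$$

*Proof.* Let $P_0$ be uniform on $\{1,\dots,L\}$, and let $X_j=(G_j,Y_j(1),\dots,Y_j(L))$. In round $j\le N$, first draw $G_j$ independently of the past. Then draw the bits $Y_j(\theta)$ conditionally independently, as follows.

- If $\theta$ has had no success, its success probability is $G_j\varepsilon^{N+1-j}/p_j$. Thus $m_j=\varepsilon^{N+1-j}$.
- If $\theta$ has had $k\ge1$ successes, the first in round $i$, its success probability is $m_j=\alpha_iS_{j-1}/k$.

After round $N$ all losses are zero. All these probabilities are $O(\varepsilon)$, so the process is well defined for small $\varepsilon$.

Condition on $G=(G_1,\dots,G_N)$ and fix $\theta$. Consider a path of length $n$ whose successes occur in rounds $i=j_1<\dots<j_k$, where $G_i=1$. As $\varepsilon\to0$, its probability is $(1+o(1))\,p_i^{-1}\prod_lm_{j_l}$. On this path, $e^{\psi_n^\star}\ge W_n(k/n)\ge c_{n,k}/S_n^k$. Writing $k_j$ for the number of successes up to round $j$, telescoping gives

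$$
\frac{\prod_lm_{j_l}}{S_n^k}=\prod_{l=1}^k\frac{m_{j_l}}{S_{j_l}}\ \prod_{j=i+1}^n\Big(\frac{S_{j-1}}{S_j}\Big)^{k_{j-1}} .
$$

Here $m_i/S_i\to1$, and $m_{j_l}/S_{j_l}=\alpha_i/(l-1+\alpha_i)$ for $l\ge2$. Each factor of the second product equals $(1+\alpha_i/k_{j-1})^{-k_{j-1}}\ge e^{-\alpha_i}$. There are $\binom{n-i}{k-1}$ paths with given $i$ and $k$. Summing over them,

$$
\liminf_{\varepsilon\to0}\mathbb E[e^{\psi_n^\star}\mid G]\ge\sum_{i\le n}\frac{G_i}{p_i}H(i,n,\alpha_i).
$$

There are finitely many pairs $(n,G)$, so we can fix $\varepsilon$ for which all these bounds hold up to a factor $1-\eta/2$. Given $G$, the $L$ loss sequences are i.i.d., with a law that does not depend on $L$. The law of large numbers as $L\to\infty$ completes the proof. ∎

For $1\le i<n$, put $\alpha_{i,n}=\sqrt{n/(2i(n-i))}$ and $H_{i,n}=H(i,n,\alpha_{i,n})$.

**Lemma 8.** *If $n\to\infty$ and $i/n\to t\in(0,1)$, then $\liminf n^{-1/4}H_{i,n}\ge\kappa_0\big(\frac{1-t}t\big)^{1/4}$.*

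*Proof.* Write $\alpha=\alpha_{i,n}$. Integrating (5) from $n$ to infinity gives $c_{n,k}\ge k^ke^{-k+k^2/(2n)}$. We also have $\prod_{l<k}(l+\alpha)\le\Gamma(k)(en)^\alpha$ and $(1+\alpha)e^{-\alpha}\ge e^{-\alpha^2/2}$. Let $K-1\sim\mathrm{Binomial}(n-i,\alpha/(1+\alpha))$. These estimates and Stirling's formula give

$$
H_{i,n}\ge(en)^{-\alpha}e^{-\alpha^2(n-i)/2}\ \mathbb E\Big[\sqrt{\frac K{2\pi}}\exp\Big(\frac{K^2}{2n}-\frac1{12K}\Big)\Big].
$$

Now $(en)^{-\alpha}\to1$ and $\alpha^2(n-i)/2\to1/(4t)$. By Chebyshev's inequality, $K^2/n\to(1-t)/(2t)$ in probability. Fatou's lemma yields

$$
\liminf n^{-1/4}H_{i,n}\ge\frac1{\sqrt{2\pi}}\Big(\frac{1-t}{2t}\Big)^{1/4}e^{-\frac1{4t}+\frac{1-t}{4t}}=\kappa_0\Big(\frac{1-t}t\Big)^{1/4}.\qquad∎
$$

Now suppose $\sum_nn^{1/4}e^{-r_n}=\infty$. By monotonicity, the sum over even $n$ diverges as well. Take

$$
\alpha_i=\alpha_{i,2i},\qquad p_i=\min\{1,\tfrac12H_{i,2i}e^{-r_{2i}-C}\}.
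$$

Lemma 8 with $t=\frac12$ shows that $\sum_ip_i=\infty$. Fix $\eta<\frac12$. For large $N$, with probability at least $1-\eta$, some $i\le N/2$ has $G_i=1$. On the event of Lemma 7, such an $i$ satisfies

$$
\int e^{\psi_{2i}^\star}dP_0\ge2(1-\eta)e^{r_{2i}+C}>e^{r_{2i}+C}.
$$

Both events occur with probability at least $1-2\eta$, and $\eta$ is arbitrary. By (8), $(r_n)$ fails. This completes the proof of Theorem 1. ∎

### A.3 Proof of Theorem 2

Step 4 of Section 5.2 gives $\xi_n\le4n^{5/4}$. Next, note that

$$
\kappa_0\int_0^1\Big(\frac{1-t}t\Big)^{1/4}dt=\kappa_0\,\Gamma(\tfrac34)\Gamma(\tfrac54)=\frac{\kappa_0\,\pi}{2\sqrt2}=\kappa .
$$

*Upper bounds.* Fix $D\ge2$. In (4), use the parameter $D$ for $i>D$ and the parameter $2$ for $i\le D$. The accounts with $i\le D$ contribute $O_D(n)$ in expectation. Substituting $j=i-D$ in (6),

$$
\xi_n\le O_D(n)+\frac D{D-1}\kappa_0n^{1/4}\sum_{j=1}^{n-D}\Big(1+\frac1j\Big)\Big(\frac{n-j}j\Big)^{1/4}\le O_D(n)+\frac D{D-1}\kappa n^{5/4}.
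$$

Here the terms with $1/j$ contribute $O(\sqrt n)$, and the rest is a lower Riemann sum for the integral above. Letting $n\to\infty$ and then $D\to\infty$ gives $\limsup n^{-5/4}\xi_n\le\kappa$. Markov's inequality for $\int e^{\psi_n^\star}dP_0$ and the Donsker–Varadhan inequality give $t_n(\delta)\le\ln(\xi_n/\delta)$.

*Lower bounds.* Put $T_n=\sum_{i<n}H_{i,n}$. Lemma 8 and Fatou's lemma give $\liminf n^{-5/4}T_n\ge\kappa$. Apply Lemma 7 with $N=n$, $\alpha_i=\alpha_{i,n}$ for $i<n$, and $\alpha_n=p_n=1$.

Taking all $p_i=1$ gives $\xi_n\ge\mathbb E\int e^{\psi_n^\star}dP_0\ge(1-\eta)^2T_n$. Hence $\xi_n\ge T_n$.

Next, fix $x>-\ln(1-\delta)$ and take $p_i=\min\{1,xH_{i,n}/T_n\}$ for $i<n$. With probability at least $1-e^{-x}>\delta$, some $i<n$ has $G_i=1$. So, for small $\eta$, we have $\int e^{\psi_n^\star}dP_0\ge(1-\eta)T_n/x$ with probability greater than $\delta$. By (8), $t_n(\delta)\ge\ln((1-\eta)T_n/x)$. Let $\eta\downarrow0$ and then $x\downarrow-\ln(1-\delta)$. ∎

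### A.4 Proof of Theorem 3

**Lemma 9.** *Let $\mu_n>0$, $\psi=\psi_n^+$, and $g(s)=\ln W_n(e^s/(1+e^s))$. Then*

$$
\int_{-\ln 8n}^{\ln 8n}e^{g(s)}ds\ge\sqrt{\frac\pi{\psi+4}}\;e^\psi .
$$

*Proof.* Let $b$ maximize $W_n$, and put $s^\star=\ln\frac b{1-b}\in[-\infty,\infty]$.

*Case $|s^\star|\le\ln4n$.* We first show that

$$
g(s^\star+\ln(1+x))\ge\psi\,(1-x^2)\qquad\text{for all }x>-1.\tag{10}
$$

Put $z_i=Y_i/\mu_n-1$ and $q_i=bz_i/(1+bz_i)$. Then $q_i\in I:=[-\frac b{1-b},1]$, and first-order optimality gives $\sum_iq_i=0$. The fraction corresponding to $s^\star+\ln(1+x)$ is $b(1+\tau)$, where $\tau=(1-b)x/(1+bx)>-1$. Let

$$
\phi(z)=z-\ln(1+z)=z^2\int_0^1\frac{y\,dy}{1+zy}.
$$

Since $1+bz_i=1/(1-q_i)$ and $1+b(1+\tau)z_i=(1+bz_i)(1+\tau q_i)$, we have

$$
\psi=\sum_i\phi(-q_i),\qquad\psi-g(s^\star+\ln(1+x))=\sum_i\phi(\tau q_i).
$$

By the integral formula, $\phi(\tau q_i)\le x^2\phi(-q_i)$ holds provided that $\tau^2(1-q)\le x^2(1+\tau q)$ for all $q\in I$. This condition is linear in $q$. At $q=1$ it follows from $\tau>-1$. At $q=-\frac b{1-b}$ it reduces to $1-b\le1+bx$. This proves (10).

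Substitute $s=s^\star+\ln(1+x)$ for $|x|\le\frac12$, and use $\frac1{1+x}+\frac1{1-x}\ge2$. The integral in the lemma is then at least $e^\psi\int_{-1/2}^{1/2}e^{-\psi x^2}dx$. Comparing a square with its inscribed disc gives

$$
\Big(\int_{-1/2}^{1/2}e^{-\psi x^2}dx\Big)^2\ge\frac\pi\psi(1-e^{-\psi/4})\ge\frac\pi{\psi+4},
$$

where the case $\psi=0$ follows by continuity.

*Case $s^\star<-\ln4n$.* For $b'\ge b$, comparing factors gives $W_n(b')\ge(1-b')^nW_n(b)$. Hence $g(s)\ge\psi-ne^s$ for $s\ge-\ln4n$. The integral is therefore at least $e^\psi\int_{1/4}^8e^{-y}\,dy/y$. The last integral is $1.04\ldots$, which exceeds $\sqrt\pi/2$.

*Case $s^\star>\ln4n$.* For $b'\le b$ we have $W_n(b')\ge(b')^nW_n(b)$. Hence $g(s)\ge\psi-ne^{-s}$ for $s\le\ln 4n$, and the same estimate applies. ∎

Now consider the martingale

$$
Q_n=\frac14\int_{\mathbb R}\Big[M_n\Big(\frac{e^t}\rho\Big)+M_n^-\Big(\frac{e^t}{1-\rho}\Big)\Big]w(|t|)\,dt,\qquad Q_0=1 .
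$$

Let $0<\mu_n<1$. By (2), $M_n(e^t/\rho)\ge e^{g(t+\ln(\mu_n/\rho))}$, and similarly for $M_n^-$. Both $|\ln\frac{\mu_n}\rho|$ and $|\ln\frac{1-\mu_n}{1-\rho}|$ are at most $\Delta_n$. Applying Lemma 9 to the side that attains $\psi_n^\star$, and using the monotonicity of $w$, we get

$$
\ln Q_n\ge\psi_n^\star-\tfrac12\ln(\psi_n^\star+4)-\ell(\ln 8n+\Delta_n).\tag{11}
$$

Since $w(x)\le1/x$, we have $\ell\ge0$ on $[\ln8,\infty)$. So (11) also holds when $\mu_n\in\{0,1\}$, where $Q_n=1$ and $\psi_n^\star=0$.

By (7), $\int e^{\psi_n^\star}dP_0$ is almost surely finite for all $n$. Hence so is $\Psi_n(P)$, for all posteriors at once. Apply Lemma 6 to (11). Jensen's inequality, $\int\ln(\psi_n^\star+4)\,dP\le\ln(\Psi_n(P)+4)$, then gives (3). ∎

### A.5 Proof of Corollary 4

Fix $\theta$ with $\mu=\mu_\theta\in(0,1)$ and take $\rho=\mu$. For the other $\theta$, take $Z_n=1$. For $\beta\in[0,1]$, define the martingale

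$$
V_n(\beta)=\prod_{i\le n}\Big(\beta\frac{Y_i}\mu+(1-\beta)\frac{1-Y_i}{1-\mu}\Big).
$$

These are exactly the constant-bet wealth processes. So $e^{\psi_n^\star}=\max_\beta V_n(\beta)$, and $Q_n=\int V_n\,d\nu$ for a probability measure $\nu$ that depends only on $\mu$ and $w$. Let $\bar\beta$ be the mean of $\nu$, let $J=\mathrm{Beta}(\frac12,\frac12)$, and let $\delta_0,\delta_1$ be point masses. Define the probability measure

$$
\Pi=\frac45J+\frac1{20}\nu+\frac{2-\bar\beta}{20}\delta_1+\frac{1+\bar\beta}{20}\delta_0,
$$

and put $Z_n=\int V_n\,d\Pi$. Then $Z_n\ge Q_n/20$. We claim that also $Z_n\ge e^{\psi_n^\star}/R_n$. As $V_n$ is a nonnegative combination of the monomials $\beta^k(1-\beta)^{n-k}$, it suffices to prove

$$
R_n\int\beta^k(1-\beta)^{n-k}d\Pi\ge(k/n)^k(1-k/n)^{n-k}.\tag{12}
$$

Let $\gamma(x)=\sqrt\pi\,x^xe^{-x}/\Gamma(x+\frac12)$. The standard inequality $(\ln\Gamma)'(x+\frac12)>\ln x$ shows that $\gamma$ decreases on $[1,\infty)$, from $2/e$ to $1/\sqrt2$. For $0<k<n$,

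$$
\frac{(k/n)^k(1-k/n)^{n-k}}{R_n\int\beta^k(1-\beta)^{n-k}dJ}=\frac{\gamma(k)\gamma(n-k)}{\gamma(n)}\le\frac{4\sqrt2}{e^2}<\frac45,
$$

which gives (12).

For $k=n$ we have $\int\beta^ndJ=1/R_n$, so it suffices that

$$
2-\max_{\beta\in[0,1]}(\beta-\beta^n)\ge4/R_n .
$$

For $n=1$ this is an equality. For $2\le n\le4$, the maximum is at most $\frac12$ and $R_n\ge\frac83$. For $n\ge5$, the maximum is at most $1$ and $R_n\ge\frac{256}{63}>4$. The case $k=0$ is symmetric.

Both bounds in the corollary now follow as in Lemma 6 and Section A.4, on the single event $\{\sup_n\int Z_n\,dP_0<1/\delta\}$. ∎

### A.6 Proof of Proposition 5

Take $\rho=\frac12$ throughout.

1. The Kolmogorov–Erdős test (Erdős, 1942) states the following. If $\varphi_n>0$ is nondecreasing and $\sum_n\varphi_ne^{-\varphi_n^2/2}/n=\infty$, then simple random walk almost surely exceeds $\varphi_n\sqrt n$ infinitely often. For large $C$, define $B_n\ge1$ by $B_n-\frac12\ln(B_n+4)=\ell(\ln8n)+C$, and put $\varphi_n=\sqrt{2B_n}$. The terms of the series are at least a constant times $w(\ln8n)/n$, so it diverges. For a single fair coin, Pinsker's inequality gives $\psi_n^\star\ge2n(\hat\mu_n-\frac12)^2$. Hence $\psi_n^\star>B_n$ infinitely often, almost surely.

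2. In the i.i.d. instance of Section A.1 with $L$ large, the posterior in (8) satisfies $\Psi_n(P)-\mathrm{KL}(P\|P_0)\ge\frac12\ln n-1$ with probability close to one. Also $\Psi_n(P)\le n\ln2$ and $\Delta_n=0$. With a coefficient $c\in[0,\frac12)$, inequality (3) would bound this difference by $c\ln n+O(\ln\ln n)$, which is false for large $n$.

3. In the independent instance of Section A.1, take $p_i=1/N$ and $\varepsilon=2^{-N}/N$. Then $\Delta_n=O(N)$ for all $n\le N$, so the modified right side of (3) is at most $(c+o(1))\ln N$. By (9), with probability at least $1-1/e>\delta$, some $n\le N$ has $\psi_n^\star\ge\ln(N/(2e))$. The left side of (3) is then at least $(1-o(1))\ln N$. ∎
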